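# Efficient Automatic Subdifferentiation for Programs with Arbitrary Lipschitz Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known algorithms that compute a Clarke subgradient at a constant multiple of the cost of a program need primitives with smooth pieces and restricted branches. We show that Lipschitz primitives suffice, in two senses. First, consider a program with arbitrary branches and loops that halts within a known number of steps and computes a continuous function. Suppose its primitives have arity at most $d$ and known Lipschitz bounds. From $d+2$ runs and one backward pass in exact real arithmetic, using no derivatives, we obtain with high probability an approximate Clarke subgradient at a nearby point. The number of runs depends on neither the dimension nor the accuracy. Second, for straight-line programs over arbitrary locally Lipschitz primitives, we construct derivative rules with which one random tangent and one backward pass almost surely give an exact Clarke subgradient at any given input. These rules are defined by limits, and they are Borel for directionally differentiable primitives. In general they use an ultrafilter, and we exhibit a Lipschitz primitive for which no Borel rule of this kind works.

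**Keywords:** automatic differentiation; Clarke subdifferential; Lipschitz function

**MSC:** 68Q25; 68W40; 49J52

## 1. Introduction

The gradient of a program built from smooth primitives costs only a constant multiple of the program itself, whatever the input dimension $n$ [1,2]. For non-smooth programs, the Clarke subdifferential takes the place of the gradient. Its chain rule is only an inclusion, so backpropagating subgradients of the primitives can give a wrong answer.

Kakade and Lee [3] recovered constant overhead by letting a random direction select the branches. Their result covers piecewise polynomial primitives under a constraint qualification. Park [4] treated analytic pieces separated by linear branches. He proposed three extensions: more general functions, nonlinear branches, and loops.

Both proofs find a smooth piece of the program near the input. The Clarke subdifferential, however, is defined for every locally Lipschitz function, and such a function need not have smooth pieces or even directional derivatives. We therefore ask whether cheap subgradients need any structure beyond Lipschitz continuity of the primitives. We prove three results.

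- **Approximate subgradients for general programs (Theorem 1).** Let a program compute a continuous function in a bounded number of steps, using arbitrary branches, loops, and primitives of arity at most $d$ with known Lipschitz bounds. Then $d+2$ runs and one backward pass give, with probability as close to one as desired, a vector arbitrarily close to a Clarke subgradient at an arbitrarily close point. The primitives are only evaluated, and the guarantee is uniform over all primitives with the given bounds. Higher accuracy requires smaller step sizes but no more runs.
- **Exact subgradients for straight-line programs (Theorem 2).** Suppose that branches occur only inside the primitives, as in [3,4]. Every locally Lipschitz primitive has two derivative rules with which one forward and one backward pass almost surely return an exact Clarke subgradient. The rules are defined by limits and need not be finitely computable.
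- **A limit on exact rules (Theorem 3).** Our rules are Borel for directionally differentiable primitives. For a certain Lipschitz function of two variables, no Borel backpropagation rule is correct, even with randomization.

### Related Works

**Non-smooth automatic differentiation:** Lexicographic differentiation [5,6] needs iterated directional derivatives and propagates $n$ directions. Branch locking [7] reuses recorded branch choices, as we also do. Conservative fields are cheap [8,9] and have recently been studied for piecewise smooth functions beyond stratification [10]. They may contain vectors outside the Clarke subdifferential. They also do not exist for functions with maximal Clarke subdifferential, which are generic among 1-Lipschitz functions [11]. Correctness at almost every input is known for piecewise analytic programs [12].

**Chain rules for Lipschitz maps:** Ambrosio and Dal Maso [13] proved an almost-everywhere chain rule in which the outer function is differentiated along a subspace determined by the inner map. Maleva and Preiss [14] showed that the outer derivative can be chosen independently of the inner map. Our Lemma 5 is a version of their result with an explicit formula and a self-contained proof. Theorem 2 combines it with a blow-up to reach every input.

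**Derivative-free methods and quantitative differentiation:** Black-box non-smooth optimization from function values pays a factor of $n$ [15]. Fitting local linear models to an ensemble of runs is used in data assimilation [16]. Lipschitz functions are known to be nearly affine at most scales [17,18]. Our analysis combines a Gaussian form of this fact with an averaging of entropy over scales, a device used for example in [19].

## 2. Problem Setup

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, the Clarke subdifferential $\partial^cf(w)$ is the convex hull of the limits of gradients at points tending to $w$. Equivalently [20],

$$\partial^cf(w)=\{g:\langle g,h\rangle\le f^\circ(w;h)\ \text{for all }h\},\qquad f^\circ(w;h)=\limsup_{x\to w,\ t\downarrow0}\frac{f(x+th)-f(x)}t.$$

The Goldstein subdifferential [21] is $\partial_\mu f(w)=\operatorname{conv}\bigcup_{\|x-w\|\le\mu}\partial^cf(x)$. A Gaussian vector always means a standard one.

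### 2.2. Programs and Paths

A program $P$ starts with $(v_1,\dots,v_n)=w$. Each step is of one of two kinds:

- an assignment $v_i=F_i(v_{pa(i)})$, where $F_i:\mathbb R^{d_i}\to\mathbb R$ is a *primitive* and $pa(i)$ is a tuple of earlier indices;
- a two-way branch on any Borel condition on the variables computed so far.

The outcomes of earlier branches determine which step comes next and when the program halts. In particular, loops are allowed. The program returns its last variable, which we denote by $f(w)$. It is *straight-line* if it has no branch steps. Its primitives may still branch or loop internally.

The *path* $\gamma(w)$ is the sequence of branch outcomes on input $w$, and $\Gamma$ is the set of paths that occur. To *replay* $\gamma\in\Gamma$ at $x$ is to perform its assignments on input $x$ without testing any condition. This defines functions $v_{i,\gamma}$ on $\mathbb R^n$, the last of which we call $f_\gamma$. Thus $f(w)=f_{\gamma(w)}(w)$.

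### 2.3. The Backward Pass

Suppose that each assignment on a path has been given a *slope* $a_i=(a_{i,l})_{l\in pa(i)}$. Repeated parents are counted with multiplicity.

**Algorithm 1** Backward pass

1. Set $gv_i=1$ for the last variable and $gv_i=0$ for all others.
2. For each assignment $i$ in reverse order and each $l\in pa(i)$, add $a_{i,l}\,gv_i$ to $gv_l$.
3. Return $g=(gv_1,\dots,gv_n)$.

For any slopes, $g$ is the last vector of the linear recursion

$$g_l=e_l\quad(l\in[n]),\qquad g_i=\sum_{l\in pa(i)}a_{i,l}\,g_l\quad(i>n),\tag{1}$$

where $e_l$ are the coordinate vectors [2]. The problem is therefore to find suitable slopes.

## 3. Efficient Automatic Subdifferentiation

### 3.1. Assumptions on Programs

**Assumption 1.** *There are known integers $d\ge1$ and $m\ge\max\{n,d\}$ such that the following hold:*

- *$P$ halts within $m$ steps on every input, and $f$ is continuous.*
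- *The primitive computing $v_{i,\gamma}$ has arity at most $d$. It is $\Lambda_{i,\gamma}$-Lipschitz for the norm $\|\cdot\|_\infty$, with a known $\Lambda_{i,\gamma}>0$.*

The global form is only a convenience. Suppose that the primitives are locally Lipschitz and that the first condition holds on a cube around the input. We can then clamp the input to that cube, and clamp the arguments of each primitive to a box containing all the values it receives.

Set $A_{l,\gamma}=1$ for $l\in[n]$ and $A_{i,\gamma}=\Lambda_{i,\gamma}\max_{l\in pa(i)}A_{l,\gamma}$. Then $v_{i,\gamma}$ is $A_{i,\gamma}$-Lipschitz. Let $A$ be the largest of the resulting bounds for the functions $f_\gamma$. We measure errors in units of $A$.

### 3.2. Intuition Behind the Algorithm

Separate finite differences at each primitive do not work. For $f(w)=\max\{w,w\}$, forward differences give the slope $(1,1)$, and hence the derivative $2$, at every input. These differences leave the diagonal, which is the only part of its domain that this primitive ever receives.

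We instead perturb the input of the whole program in $d$ random directions and observe what each primitive receives and returns. If all variables are nearly affine at the chosen scale, the gradients of the parents of a primitive span at most $d$ dimensions. The same $d$ directions then determine adequate slopes for all primitives at once.

Two difficulties remain. First, a Lipschitz function can oscillate at any prescribed scale, and the branches may select a path that oscillates there. Second, $f_\gamma$ is only known to equal $f$ where the path $\gamma$ is taken, and this set can have holes at any prescribed scale.

We handle both by choosing the scale at random. The total oscillation over all scales has an exponential tail, so selecting one of $2^m$ paths raises its expectation by only a factor of order $m$. A path also carries at most $m$ bits of information about the input. At most scales, the set where it is taken must therefore be spread almost evenly.

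### 3.3. Forward Pass from Evaluations

**Algorithm 2** Forward pass from evaluations

1. **Input:** $P$, $w$, a radius $\mu>0$, and an integer $K$.
2. Draw $k$ uniformly from $[K]$ and set $s=\mu K^{-k}$. Draw independent Gaussian vectors $\xi,\xi',\delta_0,\dots,\delta_d\in\mathbb R^n$.
3. Set $c=w+\sqrt{\mu^2K^{-2}-s^2}\,\xi$, $\ y=c+s\xi'$, and $y_j=c+s\delta_j$.
4. Run $P$ on $y$ and record the path $\gamma^*=\gamma(y)$.
5. Replay $\gamma^*$ at $y_0,\dots,y_d$. Set $\Delta_{i,j}=v_{i,\gamma^*}(y_j)-v_{i,\gamma^*}(y_0)$.
6. For each assignment $i$ on $\gamma^*$, choose any
$$a_i\in\operatorname*{argmin}_{\|a\|_1\le\Lambda_{i,\gamma^*}}\ \max_{j\in[d]}\Big|\Delta_{i,j}-\sum_{l\in pa(i)}a_l\Delta_{l,j}\Big|.$$
7. Return $\gamma^*$ and the slopes $a_i$.

**Theorem 1.** *Let $P$ satisfy Assumption 1, and let $w\in\mathbb R^n$, $\mu>0$ and $\varepsilon,\eta\in(0,1)$. Let $g$ be the result of Algorithm 2 followed by Algorithm 1.*

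*(a) If $K\ge10^8m^{12}(\varepsilon\eta)^{-4}$, then with probability at least $1-\eta$,*
$$\operatorname{dist}(g,\partial_\mu f(w))\le\varepsilon A.$$

*(b) There is $K_0$, depending only on $m,\varepsilon,\eta$, such that if $K\ge K_0$, then with probability at least $1-\eta$ there is a point $w'$ with*
$$\|w'-w\|\le\mu\quad\text{and}\quad\operatorname{dist}(g,\partial^cf(w'))\le\varepsilon A.$$

The proof is in Section 4. By upper semicontinuity of $\partial^cf$, the distance from $g$ to $\partial^cf(w)$ tends to zero in probability as $\mu,\varepsilon,\eta\to0$, at every $w$.

### 3.4. Computational Cost

As in [4], real arithmetic, comparisons and random samples have unit cost. Each primitive has a fixed evaluation cost of at least one, and we assume that $\operatorname{cost}(P(y))\ge n$.

**Proposition 1.** *The two passes together cost at most $C_d\operatorname{cost}(P(y))+O(\log K)$ and one scalar square root, where $C_d$ depends only on $d$.*

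**Proof of Proposition 1.** Lines 2–3 take $O(dn+\log K)$ operations and the square root. Lines 4–5 are $d+2$ runs along one path. Line 6 solves, for each assignment, a linear program with $O(d)$ variables and constraints. The backward pass takes at most $2d$ operations per assignment. □

The steps are very small. In part (a), $\log(\mu/s)$ can be kept polynomial in $m$, $1/\varepsilon$ and $1/\eta$. We claim no such bound in part (b). Note also that $A$ can be exponential in the depth of the program.

The count $d+2$ is within one of the best possible.

**Proposition 2.** *For each $d$ there is $\varepsilon>0$ such that no randomized algorithm that accesses each primitive through at most $d$ evaluations achieves the guarantee of Theorem 1(a) with $\eta=1/3$.*

**Proof of Proposition 2.** Take $n=d$, $w=0$, $\mu=1/2$, and the single primitive $F(x)=\langle a,\pi(x)\rangle+a_0$, where $\pi$ clamps to $[-1,1]^d$. Then $\partial_\mu f(0)=\{a\}$. Let $(a,a_0)$ be Gaussian. The bound $\Lambda=10d$ is valid with probability at least $0.9$, so the algorithm must succeed with probability at least $0.6$.

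After $d$ adaptive evaluations at points $x_j$, the vector $(a,a_0)$ is still conditionally Gaussian along some unit vector $(\alpha,\alpha_0)$ orthogonal to all $(\pi(x_j),1)$. Orthogonality gives $|\alpha_0|\le\sqrt d\,\|\alpha\|$, so $\|\alpha\|\ge(d+1)^{-1/2}$. The success probability is therefore at most $10d\varepsilon\sqrt{d+1}$, which is below $0.6$ for small $\varepsilon$. □

### 3.5. Exact Rules for Straight-Line Programs

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Every bounded sequence has a limit along $\mathcal U$. This limit is a cluster point of the sequence and commutes with continuous maps. For a locally Lipschitz $F$, define the *tangent rule*

$$TF(x;z)=\lim_{k\to\mathcal U}2^k\big(F(x+2^{-k}z)-F(x)\big).$$

It is globally Lipschitz in $z$ and equals the directional derivative whenever that exists.

For a Lipschitz $H:\mathbb R^d\to\mathbb R$, let $H_k(z)=\mathbb E H(z+2^{-k}\xi)$ with $\xi$ Gaussian. Let $\overline\nabla H(z)$ be the lexicographically smallest cluster point of the bounded sequence

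$$S_N(z)=\frac1N\sum_{k=1}^N\nabla H_k(z).\tag{2}$$

The *slope rule* is $JF(x;z)=\overline\nabla H(z)$ for $H=TF(x;\cdot)$. Neither rule depends on the surrounding program. If $F$ is differentiable at $x$, then $JF(x;z)=\nabla F(x)$.

**Algorithm 3** Exact forward pass

1. Draw a Gaussian $\delta\in\mathbb R^n$. Set $(v_l,dv_l)=(w_l,\delta_l)$ for $l\in[n]$.
2. For each assignment $i$ in order, set
$$v_i=F_i(v_{pa(i)}),\qquad dv_i=TF_i(v_{pa(i)};dv_{pa(i)}),\qquad a_i=JF_i(v_{pa(i)};dv_{pa(i)}).$$
3. Return the slopes $a_i$.

**Theorem 2.** *Let $P$ be a straight-line program with locally Lipschitz primitives of any arities. For every $w$, Algorithm 3 followed by Algorithm 1 almost surely returns*
$$g=\nabla_\delta Tf(w;\delta)\in\partial^cf(w).$$
*If $f$ is differentiable at $w$, then $g=\nabla f(w)$ almost surely. If a primitive $F$ is everywhere directionally differentiable, then $TF$ and $JF$ are Borel and do not depend on $\mathcal U$.*

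The proof is in Section 5. Each primitive is charged one call to each of $F_i$, $TF_i$ and $JF_i$, plus $2d_i$ arithmetic operations. Two programs for the same function almost surely give the same output when they use the same $\delta$.

**Remark 1.** Suppose that $F$ is a continuous selection of finitely many $C^1$ functions $F^p$, with branches of any shape. Then $TF(x;z)=\langle\nabla F^p(x),z\rangle$ for some $p$, and any such $\nabla F^p(x)$ may replace $JF(x;z)$. We prove this at the end of Section 5. It explains why ties can be broken arbitrarily in [4].

For general primitives, the rules cannot be made Borel.

**Theorem 3.** *There is a Lipschitz $F:\mathbb R^2\to\mathbb R$ with the following property. Let $(\Omega,Q)$ be a probability space, and let $j:\mathbb R\times\Omega\to\mathbb R$ be jointly measurable, with the Borel $\sigma$-algebra on $\mathbb R$. Consider the one-input programs*
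$$f(w)=\sum_{i=1}^q\lambda_iF(c_i,w),\qquad q\le3,\quad\lambda_i\in\{-1,1\},\quad c_i\in\mathbb R.$$
*Suppose that an algorithm returns $\sum_i\lambda_i\,j(c_i,\omega_i)$ at $w=0$, where the $\omega_i$ have law $Q$ and may be dependent. Then on one of these programs its output lies outside $\partial^cf(0)$ with positive probability.*

The proof is in Section 6. The theorem applies to backpropagation that treats linear operations exactly and takes the slope of $F$ to be a Borel function of its arguments, any number of input tangents, and shared or private random numbers.

## 4. Proof of Theorem 1

Throughout this section, $K$ satisfies the bound in part (a).

### 4.1. Additional Notations

We first put all scales on one probability space. Let $s_k=\mu K^{-k}$ and $r_k=(s_k^2-s_{k+1}^2)^{1/2}$. With independent Gaussian vectors $\xi_k$, set

$$X_1=w,\qquad X_{k+1}=X_k+r_k\xi_k\quad(k\in[K]),\qquad Y=X_{K+1}+s_{K+1}\xi_{K+1}.$$

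Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$. For each $k$, the pair $(X_k,Y)$ has the law of $(c,y)$ in Algorithm 2. We may therefore take $c=X_k$ and $y=Y$, with $k$ drawn independently. The path $\gamma^*=\gamma(Y)$ then does not depend on $k$.

We write $\mathbb E_\delta$ for the expectation over a fresh Gaussian vector $\delta$. For a Lipschitz $u:\mathbb R^n\to\mathbb R$, define

$$u^{(k)}(x)=\mathbb E_\delta u(x+s_k\delta),\qquad G_k(u)=\nabla u^{(k)}(X_k)=\mathbb E[\nabla u(Y)\mid\mathcal F_k],$$

$$\rho_k^u(z)=\frac{u(X_k+s_kz)-u^{(k)}(X_k)}{s_k}-\langle G_k(u),z\rangle,\qquad b_k(u)^2=\mathbb E_\delta\,\rho_k^u(\delta)^2.$$

Thus $b_k(u)$ is $\mathcal F_k$-measurable and measures how far $u$ is from affine at scale $s_k$. Finally, let

$$B_k^2=\frac{b_k(f)^2}{A^2}+\sum_i\frac{b_k(v_{i,\gamma^*})^2}{A_{i,\gamma^*}^2},$$

where $i$ ranges over the assignments on $\gamma^*$. Input variables are linear, so their remainders vanish.

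### 4.2. Technical Claims

For a Lipschitz $\varphi:\mathbb R^n\to\mathbb R$, we use Gaussian integration by parts, Bessel's inequality, and the Gaussian Poincaré inequality [22]:

$$\mathbb E\nabla\varphi(\delta)=\mathbb E[\delta\varphi(\delta)],\qquad\|\mathbb E[\delta\varphi(\delta)]\|^2\le\mathbb E\varphi(\delta)^2,\qquad\operatorname{Var}\varphi(\delta)\le\mathbb E\|\nabla\varphi(\delta)\|^2.\tag{3}$$

We also use Pinsker's inequality [22]: if two laws have relative entropy $I$, the expectations of a $[0,1]$-valued function under them differ by at most $\sqrt{I/2}$. Note that $|\Gamma|\le2^m$.

**Lemma 1.** *The function $f$ is $A$-Lipschitz.*

**Proof of Lemma 1.** Parametrize a segment by $[0,1]$. The finitely many closed sets $C_\gamma=\{f=f_\gamma\}$ cover it. If $t<1$, some $C_\gamma$ contains a sequence strictly decreasing to $t$, and hence contains $t$. Move from $t$ to $\max C_\gamma$. The value of $f$ changes by at most $A$ times the distance traveled. No $\gamma$ is used twice, so finitely many moves lead from $0$ to $1$. □

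### 4.3. Key Lemmas

The first lemma says that the selected path is nearly affine at most scales.

**Lemma 2.** *For $k$ uniform in $[K]$, we have $\mathbb E B_k^2\le16m^2/K$.*

**Proof of Lemma 2.** Fix an $L$-Lipschitz $u$ and a scale $k$. Abbreviate $G_k=G_k(u)$ and $b_k=b_k(u)$. The quantity $u(Y)-u^{(k)}(X_k)-\langle G_k,Y-X_k\rangle$ is the sum of

$$u^{(k+1)}(X_{k+1})-u^{(k)}(X_k)-\langle G_k,X_{k+1}-X_k\rangle$$

and

$$u(Y)-u^{(k+1)}(X_{k+1})-\langle G_k,Y-X_{k+1}\rangle.$$

Given $\mathcal F_k$, the first term is a centered function of $\xi_k$ with gradient $r_k(G_{k+1}-G_k)$. Given $\mathcal F_{k+1}$, the second is a centered $2Ls_{k+1}$-Lipschitz function of a Gaussian vector. The two terms are conditionally orthogonal, so (3) gives

$$b_k^2\le\mathbb E\big[\|G_{k+1}-G_k\|^2\mid\mathcal F_k\big]+4L^2/K^2.$$

Since $(G_k)$ is a martingale bounded in norm by $L$, summing yields

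$$\mathbb E\Big[\sum_{j=k}^Kb_j^2\ \Big|\ \mathcal F_k\Big]\le L^2+4L^2/K\le2L^2.\tag{4}$$

We now use Khasminskii's moment argument. Put $Z_u=L^{-2}\sum_{k=1}^Kb_k^2$. For each integer $p\ge1$,

$$Z_u^p\le p!\,L^{-2p}\sum_{k_1\le\dots\le k_p}b_{k_1}^2\cdots b_{k_p}^2.$$

Applying (4) successively to the sums over $k_p,\dots,k_1$ gives $\mathbb EZ_u^p\le p!\,2^p$. Hence $\mathbb Ee^{Z_u/4}\le2$.

Apply this to $f$ with $L=A$, and to every assigned variable $v_{i,\gamma}$ with $L=A_{i,\gamma}$. There are at most $m2^m+1$ such functions. By Jensen's inequality,

$$\mathbb E\max_uZ_u\le4\log\big(2(m2^m+1)\big)\le8m.$$

Because $\gamma^*$ does not depend on $k$, we have $\sum_kB_k^2\le(m+1)\max_uZ_u$. Taking expectations and dividing by $K$ proves the claim. □

The second lemma says that the selected path has nearly the same averaged gradient as $f$ at most scales.

**Lemma 3.** *For $k$ uniform in $[K]$, we have $\mathbb E\|G_k(f_{\gamma^*})-G_k(f)\|^2\le9A^2\sqrt{m/K}$.*

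**Proof of Lemma 3.** Let $I_k$ be the conditional mutual information of $\gamma^*$ and $X_{k+1}$ given $\mathcal F_k$. By the chain rule for mutual information,

$$\sum_{k=1}^KI_k\le\log|\Gamma|\le m\log2.\tag{5}$$

Fix $k$ and set

$$\psi(\gamma,x)=\min\Big\{1,\frac{|f(x)-f_\gamma(x)|}{As_k}\Big\}.$$

This function is $(2/s_k)$-Lipschitz in $x$, and $\psi(\gamma^*,Y)=0$. Since $\mathbb E\|Y-X_{k+1}\|\le s_{k+1}\sqrt n$, we get $\mathbb E\psi(\gamma^*,X_{k+1})\le2\sqrt n/K$.

Let $X'=X_k+r_k\delta'$ and $Y'=X'+s_{k+1}\delta''$, with fresh Gaussian vectors $\delta',\delta''$. The relative entropy of the law of $(X_1,\dots,X_k,\gamma^*,X_{k+1})$ with respect to that of $(X_1,\dots,X_k,\gamma^*,X')$ is $I_k$. Pinsker's inequality and a second use of the Lipschitz bound give

$$\mathbb E\psi(\gamma^*,Y')\le4\sqrt n/K+\sqrt{I_k/2}.$$

Given $\mathcal F_k$ and $\gamma^*$, the point $Y'$ has the law of $X_k+s_k\delta$. Put $\alpha_k=\mathbb E_\delta\psi(\gamma^*,X_k+s_k\delta)$. Averaging over $k$ and using (5), $n\le m$ and $K\ge100$, we obtain

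$$\mathbb E\alpha_k\le\frac{4\sqrt m}K+\sqrt{\frac{m\log2}{2K}}\le\sqrt{m/K}.\tag{6}$$

Now let $\varphi(z)=(f-f_{\gamma^*})(X_k+s_kz)/(As_k)$, which is 2-Lipschitz. Let $\tilde\varphi$ be its truncation to $[-1,1]$. By (3),

$$\|\mathbb E_\delta\nabla\tilde\varphi\|^2\le\mathbb E_\delta\tilde\varphi^2\le\alpha_k.$$

The gradient of $\varphi-\tilde\varphi$ has norm at most $2$. It vanishes almost everywhere outside $\{|\varphi|>1\}$, a set of Gaussian measure at most $\alpha_k$. Therefore

$$\|G_k(f)-G_k(f_{\gamma^*})\|=A\|\mathbb E_\delta\nabla\varphi\|\le A(\sqrt{\alpha_k}+2\alpha_k)\le3A\sqrt{\alpha_k}.$$

Squaring and using (6) finishes the proof. □

The third lemma says that the fitted slopes recover this averaged gradient.

**Lemma 4.** *With probability at least $1-2\eta/5$, we have $\|g-G_k(f_{\gamma^*})\|\le\varepsilon A/3$.*

**Proof of Lemma 4.** Condition on $k$, the points $X_j$ and $Y$. This fixes $\gamma^*$, while $\delta_0,\dots,\delta_d$ remain independent Gaussian vectors. We drop $\gamma^*$ from the subscripts and write $G_i=G_k(v_i)$, $\rho_i=\rho_k^{v_i}$ and $B=B_k$. Put

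$$R(z)=\Big(\sum_i\frac{\rho_i(z)^2}{A_i^2}\Big)^{1/2},\qquad R^*=\max_{0\le j\le d}R(\delta_j),\qquad W=\max_{j\in[d]}\|\delta_j-\delta_0\|.$$

Then $|\rho_i|\le A_iR$ and $\mathbb E_\delta R(\delta)^2\le B^2$. For an assignment $i$ and a slope $a$, let

$$D_i(a)=G_i-\sum_{l\in pa(i)}a_lG_l.$$

*Step 1: a good feasible slope exists.* Replace the parents of $v_i$ by their affine approximations, and define

$$\Phi(z)=s^{-1}F_i\Big(\big(v_l^{(k)}(c)+s\langle G_l,z\rangle\big)_{l\in pa(i)}\Big).$$

Then $|s^{-1}v_i(c+sz)-\Phi(z)|\le\Lambda_i\max_{l\in pa(i)}|\rho_l(z)|\le A_iR(z)$. By (3), it follows that $\|G_i-\mathbb E_\delta[\delta\Phi(\delta)]\|\le A_iB$.

If $F_i$ is smooth, integration by parts gives $\mathbb E_\delta[\delta\Phi(\delta)]=\sum_la_l^*G_l$. Here $a^*$ is an average of gradients of $F_i$, so $\|a^*\|_1\le\Lambda_i$. For general $F_i$, the same representation follows by mollifying $F_i$ and taking a convergent subsequence of the vectors $a^*$. Thus some feasible $a^*$ satisfies

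$$\|D_i(a^*)\|\le A_iB.\tag{7}$$

*Step 2: the fitted slope is good in the sampled directions.* For every feasible $a$ and $j\in[d]$, the definition of the remainders gives

$$\Big|s^{-1}\Big(\Delta_{i,j}-\sum_la_l\Delta_{l,j}\Big)-\langle D_i(a),\delta_j-\delta_0\rangle\Big|\le4A_iR^*.$$

Use this for $a^*$ and for the minimizer $a_i$. With (7), we obtain

$$\max_j|\langle D_i(a_i),\delta_j-\delta_0\rangle|\le A_i(BW+8R^*).$$

The vector $z_i=D_i(a_i)-D_i(a^*)$ lies in $V_i=\operatorname{span}\{G_l:l\in pa(i)\}$, and therefore

$$z_i\in V_i,\qquad\max_j|\langle z_i,\delta_j-\delta_0\rangle|\le A_i(2BW+8R^*).\tag{8}$$

*Step 3: the sampled directions control $V_i$.* The space $V_i$ is fixed by the conditioning and has dimension $e\le d$. If $e>0$, project $\delta_j-\delta_0$, $j\in[e]$, onto $V_i$. In an orthonormal basis of $V_i$, these projections form the rows of a square matrix.

Given $\delta_0$, the rows are independent shifted Gaussian vectors. Each is therefore within distance $\tau$ of the span of the others with probability at most $\tau$. If none is, every column of the inverse matrix has norm at most $1/\tau$.

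Take $\tau=\eta/(5md)$ and a union bound over all rows and assignments. With probability at least $1-\eta/5$,

$$\|z\|\le\frac{5m^3}\eta\max_j|\langle z,\delta_j-\delta_0\rangle|\qquad\text{for all }i\text{ and all }z\in V_i.$$

On this event, (7) and (8) show that $\|D_i(a_i)\|\le A_it$ for all $i$, where

$$t=B+\frac{5m^3}\eta(2BW+8R^*).$$

*Step 4: propagation.* For the recursion (1), we have $g_l=G_l$ at the inputs and

$$\|g_i-G_i\|\le\Lambda_i\max_{l\in pa(i)}\|g_l-G_l\|+A_it.$$

By induction, $\|g_i-G_i\|\le(i-n)A_it$ for $i>n$. Hence $\|g-G_k(f_{\gamma^*})\|\le mtA$.

Now remove the conditioning. Lemma 2 gives $\mathbb EB^2\le16m^2/K$ and $\mathbb E(R^*)^2\le(d+1)\mathbb EB^2\le32m^3/K$. Also, $\mathbb EW^2\le2nd\le2m^2$. The Cauchy–Schwarz inequality then gives $\mathbb Et\le300m^5/(\eta\sqrt K)$. Consequently,

$$\Pr(mt>\varepsilon/3)\le\frac{900m^6}{\varepsilon\eta\sqrt K}\le\eta/5.\qquad\square$$

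### 4.4. Completing the Proof

By Lemma 3 and Markov's inequality, $\|G_k(f_{\gamma^*})-G_k(f)\|>\varepsilon A/3$ has probability at most $81\varepsilon^{-2}\sqrt{m/K}\le\eta/5$. Together with Lemma 4, this gives

$$\Pr\big(\|g-G_k(f)\|>2\varepsilon A/3\big)\le3\eta/5.\tag{9}$$

**Part (a).** The distance from $\nabla f(Y)$ to $\partial_\mu f(w)$ is at most $2A$, and it is zero when $\|Y-w\|\le\mu$. The distance to a convex set is a convex function, so

$$\mathbb E\operatorname{dist}\big(G_k(f),\partial_\mu f(w)\big)\le2A\Pr(\|Y-w\|>\mu)\le2An/K^2.$$

This distance exceeds $\varepsilon A/3$ with probability at most $\eta/5$. Combining this with (9) proves (a).

**Part (b).** The function $\varphi=\rho_k^f/A$ is 2-Lipschitz and satisfies $\mathbb E_\delta\varphi(\delta)^2\le B_k^2$. If $|\varphi|\ge\varepsilon/9$ at a point of the unit ball, then $|\varphi|\ge\varepsilon/18$ on the ball of radius $\varepsilon/36$ around that point. The Gaussian measure of such a ball is bounded below in terms of $m$ and $\varepsilon$. Hence there is $\beta=\beta(m,\varepsilon)>0$ such that $B_k\le\beta$ implies $|\varphi|<\varepsilon/9$ on the unit ball.

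In that case, $\varphi(z)+(\varepsilon/3)\|z\|$ is smaller at the origin than anywhere on the unit sphere. It therefore attains its minimum over the ball at an interior point $z^*$. Fermat's rule and the sum rule [20] give $\operatorname{dist}(0,\partial^c\varphi(z^*))\le\varepsilon/3$. With $w'=X_k+s_kz^*$, this reads

$$\operatorname{dist}\big(G_k(f),\partial^cf(w')\big)\le\varepsilon A/3.$$

Moreover, $\|w'-w\|\le\mu$ whenever $\|X_k-w\|\le\mu/2$. The two conditions $B_k\le\beta$ and $\|X_k-w\|\le\mu/2$ fail with total probability at most $16m^2/(\beta^2K)+4n/K^2$. This is at most $2\eta/5$ once $K\ge K_0(m,\varepsilon,\eta)$. Combining this with (9) proves (b). □

## 5. Proof of Theorem 2

**Lemma 5.** *Let $H:\mathbb R^d\to\mathbb R$ and $u:\mathbb R^n\to\mathbb R^d$ be Lipschitz. For almost every $x$,*
$$\nabla(H\circ u)(x)=Du(x)^\top\,\overline\nabla H(u(x)).$$

**Proof of Lemma 5.** We show that $Du^\top S_N(u)\to\nabla(H\circ u)$ almost everywhere. The identity then holds for every cluster point of (2). By Fubini's theorem, applied to each partial derivative, it suffices to take $n=1$ and work on $[0,1]$. Below, $C$ depends only on $d$ and the Lipschitz constants.

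Put $p_k=(\nabla H_k(u),-1)$ and $q=(u',(H\circ u)')$. Almost everywhere,

$$h_k:=\langle p_k,q\rangle=\big((H_k-H)\circ u\big)'.$$

We must prove that $N^{-1}\sum_{k\le N}h_k\to0$ almost everywhere. The functions $p_k$ and $q$ are bounded by $C$. In addition, $p_k$ is $C2^k$-Lipschitz and $|H_k-H|\le C2^{-k}$.

Let $E_j$ denote averaging over dyadic intervals of length $2^{-j}$. Fix $r\in\mathbb N$ and let $k>r$. Since $h_k$ has a primitive bounded by $C2^{-k}$,

$$|E_{k-r}h_k|\le C2^{-r}.$$

Since $p_k$ varies by at most $C2^{-r}$ on an interval of length $2^{-k-r}$,

$$|h_k-E_{k+r}h_k|\le C2^{-r}+C\|q-E_{k+r}q\|.$$

The last term tends to zero almost everywhere as $k\to\infty$, by Lebesgue's differentiation theorem.

The functions $M_k=E_{k+r}h_k-E_{k-r}h_k$ are uniformly bounded, and $M_k$ and $M_l$ are orthogonal in $L^2$ when $|k-l|\ge2r$. Thus $N^{-1}\sum_{r<k\le N}M_k$ has squared $L^2$ norm at most $Cr/N$. These bounds are summable over square values of $N$, so the averages tend to zero almost everywhere along the squares. Uniform boundedness extends this to all $N$.

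We conclude that $\limsup_N|N^{-1}\sum_{k\le N}h_k|\le C2^{-r}$ almost everywhere. Letting $r\to\infty$ finishes the proof. □

**Proof of Theorem 2.** Let $v$ and $F$ be locally Lipschitz maps that can be composed. For small $t=2^{-k}$, with $L$ a local Lipschitz constant of $F$,

$$\frac{\big|F(v(w+t\delta))-F(v(w)+t\,Tv(w;\delta))\big|}t\le L\Big\|\frac{v(w+t\delta)-v(w)}t-Tv(w;\delta)\Big\|.$$

The right side tends to zero along $\mathcal U$. Hence $T(F\circ v)(w;\delta)=TF(v(w);Tv(w;\delta))$.

Fix $w$, and let $u_i=Tv_i(w;\cdot)$ and $H^i=TF_i(v_{pa(i)}(w);\cdot)$. These are fixed Lipschitz functions with $u_l(\delta)=\delta_l$ for $l\in[n]$ and $u_i=H^i\circ u_{pa(i)}$ for $i>n$. Algorithm 3 therefore computes $dv_i=u_i(\delta)$ and $a_i=\overline\nabla H^i(u_{pa(i)}(\delta))$. By Lemma 5, almost surely

$$\nabla u_i(\delta)=\sum_{l\in pa(i)}a_{i,l}\nabla u_l(\delta)\qquad\text{for all }i>n.\tag{10}$$

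This is the recursion (1). The output is thus $g=\nabla u(\delta)$, where $u=Tf(w;\cdot)$.

For $h\in\mathbb R^n$ and $\tau>0$,

$$u(\delta+\tau h)-u(\delta)=\lim_{k\to\mathcal U}2^k\big(f(w+2^{-k}\delta+2^{-k}\tau h)-f(w+2^{-k}\delta)\big)\le\tau f^\circ(w;h).$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\langle g,h\rangle\le f^\circ(w;h)$. Hence $g\in\partial^cf(w)$. If $f$ is differentiable at $w$, then $u$ is linear and $g=\nabla f(w)$.

Finally, let $F$ be directionally differentiable. Then $TF$ is an ordinary pointwise limit of continuous functions, so it is Borel. By (3) and Fubini's theorem, the averages $S_N$ for $H=TF(x;\cdot)$ are Borel in $(x,z)$. The coordinates of their lexicographically smallest cluster point are given successively by

$$a^r=\lim_{p\to\infty}\liminf_{N\to\infty}\Big(S_N^r+p\sum_{l<r}|S_N^l-a^l|\Big).$$

So $JF$ is Borel as well. □

**Proof of Remark 1.** The function $F$ is locally Lipschitz by the argument of Lemma 1. For some $p$, the set of $k$ with $F(x+2^{-k}z)=F^p(x+2^{-k}z)$ belongs to $\mathcal U$. Continuity gives $F(x)=F^p(x)$, and so $TF(x;z)=\langle\nabla F^p(x),z\rangle$.

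Now let $F=F_i$ and $x=v_{pa(i)}(w)$. For each $p$, the Lipschitz function $u_i-\langle\nabla F^p(x),u_{pa(i)}\rangle$ has zero gradient almost everywhere on its zero set. There are finitely many $p$, so (10) holds almost surely for every admissible choice. □

## 6. Proof of Theorem 3

For $S\subseteq\mathbb N=\{1,2,\dots\}$, define

$$E_S=\bigcup_{k\in S}[3^{-k},3^{1-k}),\qquad c_S=\sum_{k\in S}2\cdot3^{-k},\qquad f_S(w)=\int_0^w\mathbf 1_{E_S}(|t|)\,dt.$$

If $S$ and $S'$ first differ at $k$, then $|c_S-c_{S'}|\ge3^{-k}$ and $\sup|f_S-f_{S'}|\le3^{1-k}$. Each $f_S$ is 1-Lipschitz. Hence $F(c_S,w)=f_S(w)$ is well defined and Lipschitz on its domain. Extend it to a Lipschitz function on $\mathbb R^2$ by McShane's formula.

Suppose that the algorithm is almost surely correct on all the stated programs. For the program $F(c_S,w)$, correctness gives $j(c_S,\omega)\in\partial^cf_S(0)\subseteq[0,1]$ almost surely. We may therefore define

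$$\nu(S)=\int j(c_S,\omega)\,dQ(\omega).$$

Since $S\mapsto c_S$ is continuous, $\nu$ is Borel on $\{0,1\}^{\mathbb N}$. It has three further properties:

- If $S$ is finite, then $f_S=0$ near $0$, so $\nu(S)=0$.
- We have $f_{\mathbb N}(w)=w$ near $0$, so $\nu(\mathbb N)=1$.
- If $S$ and $S'$ are disjoint, then $f_S+f_{S'}-f_{S\cup S'}=0$. Correctness on this program gives $\nu(S)+\nu(S')=\nu(S\cup S')$.

It is classical that no Borel function has these properties, and we recall the argument. The value $\nu(S)$ is unchanged by finite changes to $S$. By the topological zero–one law [23], a Borel set invariant under finite changes is meager or comeager. Applied to the sets $\{\nu\le t\}$ with rational $t$, it shows that $\nu$ equals a constant $\nu_0$ on a comeager set.

For $q\in\{2,3\}$, the map from a coloring in $[q]^{\mathbb N}$ to one of its color classes is continuous and open. Preimages of comeager sets under it are therefore comeager. So some coloring has all $q$ classes in $\{\nu=\nu_0\}$. Additivity gives both $2\nu_0=1$ and $3\nu_0=1$, a contradiction. □

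## 7. Conclusions

Cheap subdifferentiation does not depend on smooth pieces or linear branches. For programs that compute a continuous function in bounded time from Lipschitz primitives of bounded arity, a constant number of runs gives an approximate Clarke subgradient at a nearby point. For straight-line programs, exact rules exist for all locally Lipschitz primitives, although they cannot always be Borel.

Our bounds count real operations and primitive calls, and the step sizes required for worst-case Lipschitz primitives are far below machine precision. We do not know how much precision is necessary when the number of runs is bounded. Nor does Theorem 2 cover branches outside the primitives, for which our guarantee is approximate.
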